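# Learning to Stabilize Linear Systems with Arbitrarily Small Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded inputs can keep a linear system with Gaussian noise bounded in mean square only if the system is stabilizable and has spectral radius at most one. When the system is unknown, existing learning controllers need much more. They cover scalar systems, or non-expansive systems whose input bound exceeds the noise level and whose closed loop is assumed to be persistently exciting.

We show that the two necessary conditions suffice. One controller, given only the dimensions and the input bound $U$, keeps every moment of the state bounded uniformly in time on every such system, for every $U>0$. At all times, including the learning transient, its second-moment matrix is within a factor independent of $U$ of the best steady state attainable with known parameters. For non-expansive systems this factor can be made polynomial in all problem parameters. With $m$ inputs and a Jordan block of fixed size $k$, every learning controller loses a factor $\Omega(m^{2k-1})$.

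## 1 Introduction

Linear systems are the standard model for reinforcement learning with continuous states. A learner facing an unknown system must first stabilize it, and most methods do so with inputs that grow in proportion to the state. Physical actuators saturate. Under unbounded noise, the state eventually becomes large enough to saturate any fixed linear feedback.

The scalar integrator $x_{t+1}=x_t+bu_t+w_t$ with $|u_t|\le U$ shows what can still be achieved. A controller that knows the sign of $b$ pushes toward the origin and keeps $\mathbb E x_t^2$ of order $U^{-2}$, however small $U$ is. In higher dimension the right push depends on the dynamics, and the problem has no robustness margin. An arbitrarily small perturbation of an integrator can be unstable, and then no bounded controller stabilizes it. It is therefore unclear how to use an estimated model.

Siriya, Zhu, Nešić and Pu solved the scalar learning problem [SZNP22]. Their extension to several dimensions [SZNP23] requires a non-expansive system, an input bound that overpowers the noise, and an excitation property of the closed loop whose proof is left open. Two questions remain.

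*1. Which unknown linear systems can be stabilized under an arbitrary input bound?*

*2. How much larger must the state become because the system is unknown?*

### 1.1 Our contribution

**A universal controller (Theorem 2).** We give one controller that stabilizes every stabilizable pair $(A,B)$ with spectral radius $\rho(A)\le1$, including those with Jordan blocks on the unit circle. It needs no initial stabilizing policy and no bounds on the system or the noise. Under Gaussian noise, no other system can be stabilized even when it is known.

**Optimal dependence on the input bound (Theorem 1, Corollary 1).** Let $\Gamma_N$ be the covariance of the uncontrolled system after $N=\lceil U^{-2}\rceil$ steps of unit noise. Every controller has $\mathbb E[x_tx_t^\top]\succeq c\,\Gamma_N$ for $t\ge N$. Ours has $\mathbb E[x_tx_t^\top]\preceq C\,\Gamma_N$ for all $t$. Neither constant depends on $U$, not even logarithmically.

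**Dependence on the dimension (Corollary 1, Theorem 3).** If the system is known to be non-expansive, the ratio $C/c$ is polynomial in the dimensions and the other parameters. This is impossible in general: a Jordan block of size $k$ forces a ratio of order at least $m^{2k-1}$.

### 1.2 Related work

| Paper | System known | Dimension | Matrix $A$ | Input bound | Further hypotheses |
|---|---|---|---|---|---|
| [RCMHL10] | yes | any | bounded powers | any | stabilizable |
| [SZNP22] | no | one | $\lvert A\rvert\le1$ | any | Gaussian noise |
| [SZNP23] | no | any | $\lVert A\rVert\le1$ | above the noise | controllable, closed-loop excitation |
| **This work** | no | any | $\rho(A)\le1$ | any | controllable, or stabilizable with nondegenerate noise |

For known noiseless systems, stabilizability and $\rho(A)\le1$ characterize global stabilization by bounded feedback [SSY94, YSS97]. With unbounded noise, moment bounds are available when $A$ has bounded powers [RCMHL10, CRHL12, GC22]; see also [SSW07]. Our controller acts more slowly when the state is larger, as in scheduled low-gain design [Meg96].

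Classical adaptive control with saturation [AK95, CGM01] and constrained learning of regulators [DTMR19] assume bounded or no disturbances. The closest works are [SZNP22, SZNP23]; the nonlinear framework of [SZNP25] revisits the input-constrained problem as an example. Under its stronger hypotheses, [SZNP23] obtains exponential tails, whereas ours are stretched exponential. Learning to stabilize with unconstrained inputs is studied in [FTM19, CH21, TZMMP22]. The last two papers prove exponential lower bounds in that setting.

We use several existing techniques. The identification analysis combines the block small-ball method [SMTJR18] with a self-normalized inequality [APS11]. Planning with slack and a data-dependent penalty comes from data-driven predictive control [CLD19, BKMA21]. Lemma 1 is a Turán-type inequality: its averaging over step sizes follows [CKPS16], and Cayley–Hamilton arguments for marginally stable systems appear in [GLSZZ20]. Theorem 3 uses an information recursion of the kind found in [RHJR24].

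## 2 Model

### 2.1 Model dynamics

The state $x_t\in\mathbb R^n$ starts at a fixed $x_0$ and is driven by inputs $u_t\in\mathbb R^m$:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \|u_t\|\le U. \tag{1}$$
A controller chooses $u_t$ from the history up to $x_t$, possibly at random. The noise vectors are independent of each other and of the controller's randomness. For some $\sigma,\nu>0$ and all $v$, they satisfy
$$\mathbb E\,e^{\langle v,w_t\rangle}\le e^{\sigma^2\|v\|^2/2},\qquad \mathbb E[w_tw_t^\top]\succeq\nu^2I. \tag{2}$$
Section 4.1 removes the second condition for controllable systems. Unmarked norms are Euclidean or operator norms, and $\|v\|_M^2=v^\top Mv$.

We call $(A,B)$ *admissible* if $\rho(A)\le1$ and $\rho(A+BK)<1$ for some $K$. For the analysis, fix such a $K$ and let
$$\kappa=(1+\|K\|)\sum_{i\ge0}\|(A+BK)^i\|.$$
We measure the growth of the powers of $A$ as follows.

**Definition 1.** The matrix $A$ has *order* $k\in\{1,2,\dots\}$ with constant $\mu\ge1$ if, for every $v$, the sequence $f(i)=\|(A^i)^\top v\|$ satisfies
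$$f(T)\le\mu\Big(\frac TH\Big)^{k-1}\cdot\frac1H\sum_{i=0}^{H-1}f(i)\qquad\text{for all integers }1\le H\le T. \tag{3}$$

**Lemma 1.** *(i) If $A$ has bounded powers, it has order $1$ with $\mu=\sup_i\|A^i\|$. (ii) If $\rho(A)\le1$, it has order $n$ with $\mu=(18n\max\{1,\|A\|\})^n$.*

For an admissible system of order $k$, we collect the parameters other than $U$ in
$$R=2+n+m+\mu+\kappa+\|B\|+\sigma+1/\nu+\|x_0\|.$$
Throughout, $a$ denotes a positive integer depending only on $k$. We write $C$ for a quantity in $[1,R^a]$ and $c$ for the reciprocal of such a quantity. All three may change from line to line, and none depends on $U$ or on time.

### 2.2 Objective: the competitive ratio

A controller *stabilizes* the system if $\sup_t\mathbb E\|x_t\|^2<\infty$. To measure how well it does so, we compare its worst time with the best steady state:
$$\mathrm{CR}(\pi)=\sup_{v\ne0}\ \frac{\sup_{t\ge0}\mathbb E^{\pi}\langle v,x_t\rangle^2}{\inf_{\pi'}\liminf_{t\to\infty}\mathbb E^{\pi'}\langle v,x_t\rangle^2}.$$
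The benchmark $\pi'$ obeys the same input bound, but may depend on the system and on $v$. A bound on $\mathrm{CR}$ thus applies to all positive semidefinite quadratic state costs at once.

The relevant scale is described by
$$N=\lceil U^{-2}\rceil,\qquad \Gamma_H=\sum_{i=0}^{H-1}A^i(A^i)^\top,\qquad |x|_H=\|x\|_{\Gamma_H^{-1}}.$$
Equivalently, $|x|_H^2$ is the least energy $\sum_{i<H}\|d_i\|^2$ among representations $x=\sum_{i<H}A^id_i$. Hence $|x|_H\le\|x\|$, the norm $|x|_H$ is nonincreasing in $H$, and
$$\Big|A^Tx+\sum_{i<T}A^id_i\Big|_{H'}\le|x|_H+\Big(\sum_{i<T}\|d_i\|^2\Big)^{1/2}\qquad\text{whenever }H'\ge H+T. \tag{4}$$

## 3 Optimal stabilization of an unknown system

**Lower bound.** We first record what no controller can do, even with full knowledge of the system.

**Theorem 1.** *(i) If the noise is i.i.d. nondegenerate Gaussian and $(A,B)$ is not admissible, no controller stabilizes the system. (ii) If $(A,B)$ is admissible of order $k$, every controller satisfies $\mathbb E[x_tx_t^\top]\succeq R^{-a}\,\Gamma_N$ for all $t\ge N$.*

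Part (i) is standard; see [CRHL12]. For part (ii), over $h$ steps the noise contributes a vector of $|\cdot|_h$-norm of order one, while the inputs contribute at most $\|B\|U\sqrt h$. The inputs cannot compete until $h$ is of order $N$. Appendix A.1 proves both parts.

**Upper bound.** Our controller works at *levels* $j=1,2,\dots$ and takes an integer parameter $k$. By Lemma 1, the choice $k=n$ is always valid. Replacing $U$ by $\min\{U,1\}$ does not change $N$, so we assume $U\le1$. Then $1\le U^2N\le2$. Define
$$g_j=2^j,\qquad H_j=g_j^{10k}N,\qquad L_j=g_j^4H_j,\qquad \tau_j=g_j^{4k}.$$
The last three are a planning horizon, an exploration length and a tolerance.

Write $\Theta=[A\ B]$ and $z_t=(x_t,u_t)$. Exploration at level $J$ produces an estimate $\hat\Theta$ and a Gram matrix $V$. For $j\le J$, a *level-$j$ plan from $x$* is a sequence $\bar z_t=(\bar x_t,\bar u_t)$, $0\le t<H_j$, with $\bar x_0=x$ and $\|\bar u_t\|\le U$. We set $\bar x_{H_j}=0$. The plan is *certified* if
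$$\sum_{t<H_j}\Big(\|\hat\Theta\bar z_t-\bar x_{t+1}\|^2+g_J^2\,\|\bar z_t\|_{V^{-1}}^2\Big)\le\tau_j^2. \tag{5}$$
The first term lets the plan deviate from the fitted dynamics, so $\hat\Theta$ need not be admissible. The second charges the plan for leaving the region covered by the data. Minimizing the left side of (5) is a strictly convex program, and the controller always uses its minimizer.

> **Algorithm 1: CertifiedDescent$(k)$.** Set $J\leftarrow16k$ and repeat the following *round of level $J$*.
>
> 1. **Explore.** Apply $2L_J$ independent inputs, uniform on $\{\pm U/\sqrt m\}^m$. Let $V_0$ and $V$ be the sums of $z_tz_t^\top$ over the first and the second $L_J$ steps.
> 2. **Test.** *Accept* the data if $V_0\succ0$ and $e^{-g_J}V_0\preceq V\preceq e^{g_J}V_0$. In that case set $\hat\Theta=\big(\sum_tx_{t+1}z_t^\top\big)V^{-1}$, summing over the second $L_J$ steps.
> 3. **Descend.** Set $j\leftarrow J$. While the data are accepted, $j\ge2$, and a certified level-$j$ plan from the current state exists, apply its $H_j$ inputs and set $j\leftarrow j-1$.
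> 4. **Restart.** The round *stops at level $j$*. Discard the data and set $J\leftarrow16kj$.

**Theorem 2.** *Let $(A,B)$ be admissible of order $k$. For every $U>0$, CertifiedDescent$(k)$ satisfies*
$$\Pr\{|x_t|_N>y^{a}\}\le e^{-y}\qquad\text{for all }t\ge0\text{ and }y\ge R.$$

**Corollary 1.** *Under the same hypotheses, $\sup_t\mathbb E\|x_t\|^p<\infty$ for every $p\ge1$, and $\mathrm{CR}\le R^a$. In particular:*

1. *CertifiedDescent$(n)$ stabilizes every admissible system under every input bound.*
2. *If $\|A\|\le1$, the competitive ratio of CertifiedDescent$(1)$ is at most a fixed polynomial in $n,m,\kappa,\|B\|,\sigma,1/\nu,\|x_0\|$.*
3. *If the largest Jordan block of $A$ on the unit circle has size $r\ge1$, then $\sup_t\mathbb E\|x_t\|^2=\Theta(U^{-(4r-2)})$ as $U\to0$. No controller achieves a smaller order.*

*Proof.* Integrating the tail gives $\mathbb E|x_t|_N^p\le R^{ap}+(ap)!$ for integers $p\ge1$. Now use $\langle v,x_t\rangle^2\le\|v\|_{\Gamma_N}^2|x_t|_N^2$, Theorem 1(ii) and Lemma 1. For item 3, note that $\operatorname{tr}\Gamma_N=\sum_{i<N}\|A^i\|_F^2=\Theta(N^{2r-1})$. ∎

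The proof of Theorem 2 rests on three lemmas. The first is deterministic. It compares the norms at different horizons and shows that a long horizon permits small inputs.

**Lemma 2.** *For all integers $H,q\ge1$ and all $x$:*

*(i) $\Gamma_{qH}\preceq\mu^2q^{2k-1}\Gamma_H$, and hence $|x|_H\le\mu q^{k-1/2}|x|_{qH}$.*

*(ii) There are $H$ inputs, each of norm at most $C|x|_H/\sqrt H$, that take the noiseless system from $x$ to a state of Euclidean norm at most $C|x|_H/\sqrt H$.*

The second bounds the state during exploration, whatever happened in the distant past.

**Lemma 3.** *For every level $J$, all times $s\le t\le s+2L_J$, and every $y\ge g_J$,*
$$\Pr\{\text{a round of level }J\text{ starts at time }s\text{ and }|x_t|_{4L_J}>Cy\}\le3Je^{-y}.$$

The third says that a descent rarely ends early. Call a level $j$ *large* if $g_j\ge C$ for a sufficiently large $C$. In particular, large levels satisfy $j\ge2$.

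**Lemma 4.** *For every large level $j$ and every time $s$,*
$$\Pr\{\text{a round stops at level }j\text{ at time }s\}\le e^{-g_j/5}.$$

We use the following notation in the proofs. Draw an exploration input $\zeta_t$ for every $t$, whether or not it is used. Let $\mathcal F_t$ be generated by $(\zeta_r,w_r)_{r<t}$, and put
$$W(s,t)=\sum_{r=s}^{t-1}A^{t-1-r}w_r,\qquad \widetilde W(s,t)=\sum_{r=s}^{t-1}A^{t-1-r}(B\zeta_r+w_r).$$
Fact 2 in Appendix B bounds these sums.

*Proof of Theorem 2.* Fix $t$ and $y\ge R$. Let $\ell$ be the smallest level with $g_\ell\ge Cy$, for a sufficiently large $C$. Suppose the round in progress at time $t$ has level $J=16kj$ and started at time $s$. Such a round lasts at most $3L_J$ steps and starts at a multiple of $N$. Given $J$, there are therefore at most $3g_J^{10k+4}$ possible values of $s$.

If $j\ge\ell$, a round stopped at level $j$ at time $s$. By Lemma 4, this has probability at most
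$$\sum_{j\ge\ell}3g_j^{16k(10k+4)}e^{-g_j/5}\le e^{-y}/2.$$

If $j<\ell$, then $g_J\le G:=g_\ell^{16k}$, and there are at most $3G^{10k+5}$ possible pairs $(J,s)$. For each pair, apply Lemma 3 at time $s$ and Fact 2 to $W(s,t)$, both with parameter $G$. Except with probability $12G^{10k+6}e^{-G}\le e^{-y}/2$, we obtain
$$|x_s|_{4L_J}\le CG,\qquad |W(s,t)|_{3L_J}\le C\sqrt G.$$
The inputs between $s$ and $t$ satisfy $\sum_r\|Bu_r\|^2\le3\|B\|^2U^2L_J\le CG^{10k+4}$. So (4) gives $|x_t|_{7L_J}\le CG^{5k+2}$. Lemma 2(i) with $q=7g_J^{10k+4}$ then gives
$$|x_t|_N\le CG^{k(10k+4)}.$$
Finally $g_\ell\le2Cy$, and every $C$ is at most $R^a\le y^a$. The right side is thus at most a power of $y$ whose exponent depends only on $k$. ∎

### 3.1 Growth and steering (Lemmas 1 and 2)

*Proof of Lemma 1.* For (i), $f(T)\le\|A^{T-i}\|f(i)\le\mu f(i)$ for every $i<H$. Average over $i$.

For (ii), let $M$ be any $n\times n$ matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ in the closed unit disk. By Newton's interpolation formula, the remainder of $z^p$ modulo the characteristic polynomial of $M$ is
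$$\sum_{l=0}^{n-1}D_l\prod_{i=1}^{l}(z-\lambda_i),$$
where $D_l$ is the sum of the $\binom pl$ monomials of degree $p-l$ in $\lambda_1,\dots,\lambda_{l+1}$. The Cayley–Hamilton theorem therefore gives
$$M^p=\sum_{l<n}\alpha_lM^l\quad\text{with}\quad\sum_{l<n}|\alpha_l|\le\sum_{l<n}\binom pl2^l\le(2p+1)^{n-1}. \tag{6}$$

Suppose first that $H<2n$. Taking $M=A$ gives $f(T)\le(3T\max\{1,\|A\|\})^{n-1}f(0)$. Since $T\le2nT/H$ and $f(0)\le\frac{2n}H\sum_{i<H}f(i)$, inequality (3) follows.

Now let $H\ge2n$ and put $h=\lfloor H/(2n)\rfloor\ge H/(4n)$. Cayley–Hamilton for $A^q$ gives $f(t)\le\sum_{l=1}^n\binom nlf(t-lq)$ whenever $t\ge nq$. Average this over $q=1,\dots,h$. For fixed $l$ the indices $t-lq$ are distinct, so
$$f(t)\le\frac{2^n}h\sum_{i<H}f(i)\qquad\text{for }nh\le t<2nh.$$
For $T\ge H$, write $T=nh+ph+r$ with $0\le r<h$. Then $2p+1\le9nT/H$, and (6) with $M=A^h$ yields
$$f(T)\le(2p+1)^{n-1}\max_{l<n}f(nh+lh+r)\le\Big(\frac{9nT}H\Big)^{n-1}\frac{4n2^n}H\sum_{i<H}f(i).$$
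Since $4n2^n(9n)^{n-1}\le(18n)^n$, this proves (3). ∎

*Proof of Lemma 2.* Fix $v$ and let $f$ be as in Definition 1. For $H\le T<qH$, inequality (3) and Cauchy–Schwarz give $f(T)^2\le\mu^2q^{2k-2}\|v\|_{\Gamma_H}^2/H$. Summing over these $(q-1)H$ values of $T$ and adding $\|v\|_{\Gamma_H}^2$ proves (i).

For (ii), we first split the effect of $x$ into $H$ small pieces. Let $\epsilon=2^{k-1}\mu|x|_H/\sqrt H$. For every $v$, (3) gives
$$\langle v,A^Hx\rangle\le|x|_H\Big(\sum_{T=H}^{2H-1}f(T)^2\Big)^{1/2}\le\epsilon\sum_{i<H}f(i).$$
The right side is the support function of the compact convex set $\{\sum_{t=1}^HA^{H-t}d_t:\max_t\|d_t\|\le\epsilon\}$. Hence $A^Hx=\sum_{t=1}^HA^{H-t}d_t$ for some vectors with $\|d_t\|\le\epsilon$.

We now apply the stabilizing feedback to these pieces. Define
$$\xi_0=0,\qquad \xi_{t+1}=(A+BK)\xi_t+d_{t+1},\qquad \bar u_t=K\xi_t.$$
Then $\|\xi_t\|\le\kappa\epsilon$ and $\|\bar u_t\|\le\kappa\epsilon$. Unrolling $\xi_{t+1}=A\xi_t+B\bar u_t+d_{t+1}$ gives
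$$\xi_H=A^Hx+\sum_{t<H}A^{H-1-t}B\bar u_t,$$
which is the noiseless state reached from $x$ under these inputs. ∎

### 3.2 Identification without logarithmic loss

The usual confidence radius for least squares involves $\log\det V$, which is unbounded as $U\to0$. The test in Step 2 avoids this by letting $V_0$ set the scale.

For a round of level $J$, put $\Sigma_J=\operatorname{diag}(\Gamma_{H_J},U^2I_m)$. If the data are accepted, let $\Xi=\|(\hat\Theta-\Theta)V^{1/2}\|$, so that
$$\|(\hat\Theta-\Theta)z\|\le\Xi\,\|z\|_{V^{-1}}\qquad\text{for all }z. \tag{7}$$

**Lemma 5.** *Condition on $\mathcal F_s$, and suppose a round of level $J$ starts at time $s$.*

*(i) For every $y\ge0$, the probability that the data are accepted and $\Xi^2>C(g_J+y)$ is at most $e^{-y}$.*

*(ii) There is $c_\star\ge R^{-a}$ such that, if $J$ is large and $|x_s|_{4L_J}\le g_J^2$, then with probability at least $1-e^{-g_J/4}$ the data are accepted and $V\succeq c_\star L_J\Sigma_J$.*

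Part (i) holds at every level and from every starting state, which is what Lemma 3 needs.

*Proof.* We drop the subscript $J$.

(i) Let $S=\sum_tz_tw_t^\top$ over the second half of the exploration, so that $\Xi=\|V^{-1/2}S\|$. Condition also on the first half. We may assume $V_0\succ0$, and we put $\Lambda=e^{-g}V_0$. Acceptance means $\Lambda\preceq V\preceq e^{2g}\Lambda$, which implies
$$V\succeq\tfrac12(V+\Lambda),\qquad \ln\frac{\det(V+\Lambda)}{\det\Lambda}\le(n+m)(2g+1).$$
Apply Fact 3 to the noise $\langle\theta,w_t\rangle$, with $\delta=5^{-n}e^{-y}$, for each $\theta$ in a $\frac12$-net of the unit sphere. By Fact 1, except with probability $e^{-y}$, acceptance implies
$$\Xi^2\le8\sigma^2\big((n+m)(2g+1)+2n\ln5+2y\big).$$

(ii) *Upper bound on the Gram matrices.* During exploration, $x_t=A^{t-s}x_s+\widetilde W(s,t)$. By (4) and Fact 2, $\mathbb E|x_t|_{6L}^2\le2g^4+C$. Lemma 2(i) then gives $\mathbb E|x_t|_H^2\le Cg^{8k}$. Since $\|u_t\|=U$, we have $\mathbb E\operatorname{tr}(\Sigma^{-1}(V_0+V))\le CLg^{8k}$. By Markov's inequality,
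$$V_0+V\preceq e^{g/2}L\Sigma \tag{8}$$
except with probability $Cg^{8k}e^{-g/2}$.

*Lower bound in one direction.* Fix $v=(v_x,v_u)$ with $\|v\|_\Sigma=1$, and an exploration time $t\ge s+H$. Write $\langle v,z_t\rangle=\alpha+Y$, where
$$\alpha=\langle v_x,A^Hx_{t-H}\rangle,\qquad Y=\langle v_x,\widetilde W(t-H,t)\rangle+\langle v_u,\zeta_t\rangle.$$
Here $\alpha$ is $\mathcal F_{t-H}$-measurable. The variable $Y$ is centered, independent of $\mathcal F_{t-H}$, and sub-Gaussian with variance proxy at most $(\sigma^2+\|B\|^2)\|v_x\|_{\Gamma_H}^2+U^2\|v_u\|^2\le C$. Moreover,
$$\mathbb EY^2\ge\nu^2\|v_x\|_{\Gamma_H}^2+\frac{U^2}m\|v_u\|^2\ge c. \tag{9}$$
The Paley–Zygmund inequality gives
$$\Pr\{\langle v,z_t\rangle^2\ge c/2\mid\mathcal F_{t-H}\}\ge\frac{(\alpha^2+c)^2}{4(8\alpha^4+C)}\ge p,$$
where $p\ge R^{-a}$ does not depend on $\alpha$.

Split either half of the exploration into $g^4/2$ blocks of length $2H$. In each block, consider the fraction of its last $H$ times at which $\langle v,z_t\rangle^2\ge c/2$. This fraction lies in $[0,1]$ and has mean at least $p$ given the past at the start of the block. By the Azuma–Hoeffding inequality, the average of these fractions is at least $p/2$, except with probability $e^{-p^2g^4/4}$. So for some $c_0\in[R^{-a},1]$,
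$$\min\{\|v\|_{V_0}^2,\|v\|_V^2\}\ge c_0L \tag{10}$$
except with probability $2e^{-p^2g^4/4}$.

*Lower bound in all directions.* Take an $\eta$-net of the unit sphere of $\|\cdot\|_\Sigma$, with $\eta=\frac12\sqrt{c_0}\,e^{-g/4}$. By Fact 1 it needs at most $e^{Cg}$ points. Suppose (8) holds and (10) holds on the net. Then every $v$ on the sphere satisfies
$$\|v\|_V\ge\sqrt{c_0L}-\eta e^{g/4}\sqrt L=\tfrac12\sqrt{c_0L},$$
and likewise for $V_0$. With $c_\star=c_0/4$, both matrices lie between $c_\star L\Sigma$ and $e^{g/2}L\Sigma$. They pass the test once $e^{g/2}\ge1/c_\star$. The total failure probability is at most $Cg^{8k}e^{-g/2}+2e^{Cg-p^2g^4/4}$, which is at most $e^{-g/4}$ at large levels. ∎

### 3.3 Certified plans

The next lemma shows that a certified plan leads to a small state, and that a certified plan exists when the state is small and the model is accurate.

**Lemma 6.** *Consider a round of level $J$ whose data are accepted, and let $j\le J$.*

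*(i) If a certified level-$j$ plan is executed and ends at time $s$, then*
$$|x_s|_{H_j}\le\tau_j\,(1+\Xi/g_J)+|W(s-H_j,s)|_{H_j}.$$

*(ii) If $j$ is large, $V\succeq c_\star L_J\Sigma_J$ and $\Xi\le g_J$, then every $x$ with $|x|_{H_j}\le\sqrt{g_j}\,\tau_j$ has a certified level-$j$ plan.*

*Proof.* Write $H=H_j$. For any plan, let $r_t=\Theta\bar z_t-\bar x_{t+1}$ be its residual under the true dynamics.

(i) By (7), $\|r_t\|\le\|\hat\Theta\bar z_t-\bar x_{t+1}\|+\Xi\|\bar z_t\|_{V^{-1}}$. So (5) gives $(\sum_t\|r_t\|^2)^{1/2}\le\tau_j(1+\Xi/g_J)$. The deviation $\Delta_t=x_{s-H+t}-\bar x_t$ satisfies
$$\Delta_0=0,\qquad \Delta_{t+1}=A\Delta_t+r_t+w_{s-H+t},\qquad \Delta_H=x_s.$$
Thus $x_s=\sum_{t<H}A^{H-1-t}r_t+W(s-H,s)$, and the energy characterization of $|\cdot|_H$ gives the claim.

(ii) Take the inputs from Lemma 2(ii). Since $N^{-1/2}\le U$ and $j$ is large, they are feasible:
$$\|\bar u_t\|\le\frac{Cg_j^{4k+1/2}}{g_j^{5k}\sqrt N}\le\frac{CU}{\sqrt{g_j}}\le U.$$
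For $t<H$, let $\bar x_t$ be the resulting noiseless trajectory. All residuals vanish except the last, and $\|r_{H-1}\|\le C|x|_H/\sqrt H$.

By (4), $|\bar x_t|_{2H}\le C|x|_H$, so Lemma 2(i) gives $|\bar x_t|_H\le C|x|_H$. Also $\|\bar u_t\|^2/U^2\le C|x|_H^2N/H\le C|x|_H^2$. Since $\Gamma_{H_J}\succeq\Gamma_H$,
$$\sum_{t<H}\|\bar z_t\|_{V^{-1}}^2\le\frac{CH|x|_H^2}{L_J}\le\frac{C|x|_H^2}{g_J^4}.$$
By (7), the left side of (5) is at most
$$2\|r_{H-1}\|^2+(2\Xi^2+g_J^2)\sum_{t<H}\|\bar z_t\|_{V^{-1}}^2\le C|x|_H^2\Big(\frac1H+\frac1{g_J^2}\Big)\le\frac{C\tau_j^2}{g_j}\le\tau_j^2.\qquad∎$$

### 3.4 State bound during exploration (Lemma 3)

The bound in Lemma 6(i) does not involve the state from which the plan started. It therefore suffices to look back to the most recent executed plan.

*Proof of Lemma 3.* Suppose a round of level $J$ starts at time $s$. Call a round *idle* if it executes no plan. An idle round stops at its own level, so it multiplies the level by $16k$.

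Let $q$ be the number of consecutive idle rounds immediately before $s$. Then $0\le q<J$. The value of $q$ determines the levels of these rounds, and hence the time $s'$ at which the first of them starts ($s'=s$ if $q=0$). We bound the probability by $3e^{-y}$ for each fixed $q$, so $s'$ is now deterministic.

We first show that $|x_{s'}|_{L_J}\le Cy$ except with probability $2e^{-y}$. If $s'=0$, this follows from $\|x_0\|\le R$. Otherwise, a plan of level
$$i=1+\frac J{(16k)^{q+1}}\le\frac J{8k}$$
ended at $s'$. Its tolerance satisfies $\tau_i\le\sqrt{g_J}\le\sqrt y$.

Let $J'\ge i$ be the level of the round containing this plan. Each value of $J'$ determines that round's starting time. Apply Lemma 5(i) with parameter $y+g_{J'}$ and take a union bound over $J'$. Since $\sum_{J'\ge1}e^{-g_{J'}}<1$, except with probability $e^{-y}$ that round has $\Xi^2\le C(2g_{J'}+y)$, and so $\Xi/g_{J'}\le C\sqrt y$. By Fact 2, $|W(s'-H_i,s')|_{H_i}\le C\sqrt y$ except with probability $e^{-y}$. Lemma 6(i) now gives
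$$|x_{s'}|_{L_J}\le|x_{s'}|_{H_i}\le Cy.$$

All inputs between $s'$ and $t$ are exploration inputs, so $x_t=A^{t-s'}x_{s'}+\widetilde W(s',t)$. Also $t-s'\le\sum_{j\le J}2L_j\le3L_J$. By Fact 2, $|\widetilde W(s',t)|_{3L_J}\le C\sqrt y$ except with probability $e^{-y}$. Inequality (4) yields $|x_t|_{4L_J}\le Cy$. ∎

### 3.5 Rounds rarely stop at large levels (Lemma 4)

*Proof of Lemma 4.* A round that stops at level $j$ at time $s$ has some level $J\ge j$. It then started at the deterministic time $s_J=s-2L_J-\sum_{j<i\le J}H_i$.

For each $J\ge j$ with $s_J\ge0$, exclude the event that a round of level $J$ starts at $s_J$ and one of the following fails:

1. $|x_t|_{4L_J}\le Cg_J$ for $t=s_J$ and for $t=s_J+2L_J$;
2. the data are accepted and $V\succeq c_\star L_J\Sigma_J$;
3. $\Xi\le g_J$.

Since $J$ is large, $Cg_J\le g_J^2$. Lemma 3, Lemma 5(ii) and Lemma 5(i), with $y=g_J$, therefore bound the probability of this event by $6Je^{-g_J}+e^{-g_J/4}+e^{-g_J}$.

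If $s\ge H_{j+1}$, also exclude the event $|W(s-H_{j+1},s)|_{H_{j+1}}>C\sqrt{g_j}$. It does not depend on $J$ and has probability at most $e^{-g_j}$. For large $j$, the total excluded probability is at most $e^{-g_j/5}$.

Suppose that, outside these events, a round of level $J$ stops at level $j$ at time $s$. If $J=j$, then item 1 and Lemma 2(i) with $q=4g_j^4$ give
$$|x_s|_{H_j}\le Cg_j^{4k-2}\cdot g_j\le C\tau_j.$$
If $J>j$, a level-$(j+1)$ plan has just ended. Lemma 6(i) and Lemma 2(i) with $q=2^{10k}$ give
$$|x_s|_{H_j}\le C\big(2\tau_{j+1}+C\sqrt{g_j}\big)\le C\tau_j.$$
In both cases $|x_s|_{H_j}\le\sqrt{g_j}\,\tau_j$, since $j$ is large. By Lemma 6(ii), a certified level-$j$ plan exists. The round therefore continues, a contradiction. ∎

## 4 Dependence on the noise and the dimension

### 4.1 Degenerate noise

For controllable systems, the exploration inputs alone provide enough excitation.

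**Corollary 2.** *Drop the second condition in (2), and suppose that $\sum_{i<n}A^iBB^\top(A^i)^\top\succeq\beta^2I$ for some $\beta>0$. Then Theorem 2 holds with $1/\nu$ replaced by $1/(\beta\min\{U,1\})$ in the definition of $R$.*

*Proof.* The proof of Theorem 2 uses $\nu$ only in (9). At a large level we have $H\ge2n$. Keeping only the variance of the exploration inputs gives
$$\mathbb EY^2\ge\frac{U^2}m\Big(\sum_{i<H}\|B^\top(A^i)^\top v_x\|^2+\|v_u\|^2\Big).$$
Each index $i<H$ lies in at most $n$ windows of $n$ consecutive indices. Hence
$$n\sum_{i<H}\|B^\top(A^i)^\top v_x\|^2\ge\beta^2\|v_x\|_{\Gamma_{H-n+1}}^2\ge c\beta^2\|v_x\|_{\Gamma_H}^2,$$
where the last step is Lemma 2(i) with $q=2$. Thus $\mathbb EY^2\ge c$ with the new $R$. ∎

In particular, under Assumptions 1 and 2 of [SZNP23], our controller keeps all moments bounded for every input bound. Their Assumptions 4 and 5, on input size and excitation, are not needed.

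### 4.2 A lower bound on the competitive ratio

The exponent in Corollary 1 must grow with $k$, even if the controller knows $A$. Let $n=k$, and let $A$ be the upper triangular Jordan block with eigenvalue $1$. Take
$$B=e_kb^\top,\qquad b\in\{\pm m^{-1/2}\}^m,\qquad w_t\sim\mathcal N(0,I),\qquad x_0=0. \tag{11}$$
These systems are controllable. For them, $R$ is at most $m$ plus a number depending only on $k$.

**Theorem 3.** *For every $k$ there is $c_k>0$ such that the following holds. For all $m\ge32k$, all $U\le1$ and every controller $\pi$, some system in (11) has $\mathrm{CR}(\pi)\ge c_k\,m^{2k-1}$.*

For about $m/U^2$ steps, a learner knows so little about $b$ that its inputs act with strength only about $U/\sqrt m$. The state therefore evolves almost freely for $m$ times longer than it would under an informed controller. The Jordan block raises this delay to the power $2k-1$. Appendix A.2 gives the proof.

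## 5 Conclusions

Under nondegenerate Gaussian noise and any input bound, a linear system can be stabilized without knowing its parameters exactly when it can be stabilized knowing them. The loss due to learning is bounded uniformly over time, over quadratic state costs, and over the input bound.

The constants in Algorithm 1 were chosen to keep the proof short and are too large for practical use. Our exponent $a$ also exceeds the lower bound $2k-1$, so the exact dependence on the dimension remains open. Partial observation and heavy-tailed noise are natural next cases.

## References

- [AK95] A. Annaswamy, S. Karason. Discrete-time adaptive control in the presence of input constraints. *Automatica*, 1995.
- [APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- [BKMA21] J. Berberich, J. Köhler, M. Müller, F. Allgöwer. Data-driven model predictive control with stability and robustness guarantees. *IEEE TAC*, 2021.
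- [CGM01] F. Chaoui, F. Giri, M. M'Saad. Adaptive control of input-constrained type-1 plants: stabilization and tracking. *Automatica*, 2001.
- [CH21] X. Chen, E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
- [CKPS16] X. Chen, D. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. *FOCS*, 2016.
- [CLD19] J. Coulson, J. Lygeros, F. Dörfler. Data-enabled predictive control: in the shallows of the DeePC. *ECC*, 2019.
- [CRHL12] D. Chatterjee, F. Ramponi, P. Hokayem, J. Lygeros. On mean square boundedness of stochastic linear systems with bounded controls. *Systems & Control Letters*, 2012.
- [DTMR19] S. Dean, S. Tu, N. Matni, B. Recht. Safely learning to control the constrained linear quadratic regulator. *ACC*, 2019.
- [FTM19] M. Faradonbeh, A. Tewari, G. Michailidis. Finite-time adaptive stabilization of linear systems. *IEEE TAC*, 2019.
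- [GC22] A. Ganguly, D. Chatterjee. Moment stability of stochastic processes with applications to control systems. arXiv:2206.00200.
- [GLSZZ20] U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang. No-regret prediction in marginally stable systems. *COLT*, 2020.
- [Meg96] A. Megretski. $L_2$ BIBO output feedback stabilization with saturated control. *IFAC World Congress*, 1996.
- [RCMHL10] F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem, J. Lygeros. Attaining mean square boundedness of a marginally stable noisy linear system with a bounded control input. arXiv:0907.1436; *IEEE TAC*, 2010.
- [RHJR24] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*, 2024.
- [SMTJR18] M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.
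- [SSW07] A. Stoorvogel, A. Saberi, S. Weiland. On external semi-global stochastic stabilization of linear systems with input saturation. *ACC*, 2007.
- [SSY94] H. Sussmann, E. Sontag, Y. Yang. A general result on the stabilization of linear systems using bounded controls. *IEEE TAC*, 1994.
- [SZNP22] S. Siriya, J. Zhu, D. Nešić, Y. Pu. Learning-based adaptive control for stochastic linear systems with input constraints. arXiv:2209.07040.
- [SZNP23] S. Siriya, J. Zhu, D. Nešić, Y. Pu. Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints. arXiv:2304.00569.
- [SZNP25] S. Siriya, J. Zhu, D. Nešić, Y. Pu. A framework for adaptive stabilisation of nonlinear stochastic systems. arXiv:2511.17436.
- [TZMMP22] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. Pappas. Learning to control linear systems can be hard. *COLT*, 2022.
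- [YSS97] Y. Yang, E. Sontag, H. Sussmann. Global stabilization of linear discrete-time systems with bounded feedback. *Systems & Control Letters*, 1997.

## A Proofs of the lower bounds

### A.1 Limits for known systems (Theorem 1)

(i) Suppose first that $(A,B)$ is not stabilizable. The Hautus test gives a unit vector $v\in\mathbb C^n$ with $v^*A=\lambda v^*$, $|\lambda|\ge1$ and $v^*B=0$. Then $\mathbb E|v^*x_{t+1}|^2\ge\mathbb E|v^*x_t|^2+\nu^2$, so the second moment diverges.

Suppose next that $v^*A=\lambda v^*$ for a unit vector $v$ and $|\lambda|>1$. Put $Z_t=|v^*x_t|-\|B\|U/(|\lambda|-1)$. By Jensen's inequality, the conditional mean of $Z_{t+1}$ given the past is at least $|\lambda|Z_t$. Under Gaussian noise, $\Pr\{Z_1>0\}>0$. Hence
$$\mathbb E[Z_t\mathbf 1\{Z_1>0\}]\ge|\lambda|^{t-1}\,\mathbb E[Z_1\mathbf 1\{Z_1>0\}]\to\infty.$$

(ii) Let $h=\min\{N,\,1+\lfloor\nu^2/(4\|B\|^2U^2)\rfloor\}$, with $h=N$ if $B=0$. For $t\ge N$,
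$$x_t=A^{h-1}(Ax_{t-h}+Bu_{t-h})+\sum_{i<h}A^iw_{t-1-i}+\sum_{i<h-1}A^iBu_{t-1-i}.$$
Take the inner product with any $v$. The second term is centered and independent of the first, so together they have $L^2$ norm at least $\nu\|v\|_{\Gamma_h}$. By Cauchy–Schwarz, the third has absolute value at most $\|B\|U\sqrt{h-1}\,\|v\|_{\Gamma_h}\le\frac\nu2\|v\|_{\Gamma_h}$. Thus $\mathbb E[x_tx_t^\top]\succeq\frac{\nu^2}4\Gamma_h$. Finally, $N/h\le\max\{1,8\|B\|^2/\nu^2\}$, so Lemma 2(i) gives $\Gamma_h\succeq c\,\Gamma_N$. ∎

### A.2 The cost of an unknown input direction (Theorem 3)

Draw $b$ uniformly at random. Let $\mathcal H_t$ consist of $x_0,\dots,x_t$ and the controller's random seed. Let $I_t$ be the mutual information between $b$ and $\mathcal H_t$, so that $I_0=0$. Comparing the conditional law of $x_{t+1}$ with $\mathcal N(Ax_t,I)$ gives
$$I_{t+1}\le I_t+\tfrac12\mathbb E\langle b,u_t\rangle^2.$$
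For an independent copy $b'$, the variable $X=\sqrt m\langle b',u_t\rangle/U$ is conditionally $1$-sub-Gaussian. Hence $\mathbb Ee^{X^2/4}\le\sqrt2$, and Fact 4 gives
$$\mathbb E\langle b,u_t\rangle^2\le\frac{4U^2}m\Big(I_t+\frac12\Big).$$
Set $T=\lfloor m/(16U^2)\rfloor$. By induction, every $t\le T$ satisfies $I_t\le2tU^2/m\le1/8$ and $\mathbb E\langle b,u_t\rangle^2\le4U^2/m$.

The noise contributes a term of $L^2$ norm $\|e_1\|_{\Gamma_T}$ to $\langle e_1,x_T\rangle$. The inputs contribute a term of $L^2$ norm at most
$$\frac{2U}{\sqrt m}\sum_{i<T}\|(A^i)^\top e_1\|\le2U\sqrt{T/m}\;\|e_1\|_{\Gamma_T}\le\tfrac12\|e_1\|_{\Gamma_T}.$$
So some fixed $b$ has $\mathbb E\langle e_1,x_T\rangle^2\ge\frac14\|e_1\|_{\Gamma_T}^2$.

Now $\|e_1\|_{\Gamma_H}^2=\sum_{i<H}\sum_{l<k}\binom il^2$. This is at most $kH^{2k-1}$ for all $H$, and is $\Omega_k(H^{2k-1})$ for $H\ge2k$. Since $T\ge\max\{2k,\,m/(32U^2)\}$, the learner has
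$$\mathbb E\langle e_1,x_T\rangle^2=\Omega_k\big((m/U^2)^{2k-1}\big).$$

A controller that knows $b$ can use inputs that are multiples of $b$. It then faces the single-input system $(A,e_k)$, for which $R$ depends only on $k$. By Theorem 2, it achieves
$$\sup_t\mathbb E\langle e_1,x_t\rangle^2=O_k\big(\|e_1\|_{\Gamma_N}^2\big)=O_k\big(U^{-2(2k-1)}\big).$$
Dividing the two bounds proves the theorem. ∎

## B Standard tools

**Fact 1 (nets).** The unit sphere of $\mathbb R^d$ has an $\eta$-net with at most $(1+2/\eta)^d$ points. If $\theta$ ranges over a $\frac12$-net, then $\|M\|\le2\max_\theta\|M\theta\|$ for every matrix $M$ with $d$ columns.

**Fact 2 (noise sums).** Let $U\le1$, let $s\le t$ be deterministic, and let $H\ge\max\{1,t-s\}$. Then $\mathbb E|W(s,t)|_H^2\le C$, and $\Pr\{|W(s,t)|_H>C\sqrt y\}\le e^{-y}$ for all $y\ge1$. The same holds for $\widetilde W$.

*Proof.* The vectors $w_r$ and $B\zeta_r+w_r$ are sub-Gaussian with variance proxy $\bar\sigma^2=\sigma^2+\|B\|^2$. For a unit vector $\theta$, we have $\sum_{i<t-s}\|(A^i)^\top\Gamma_H^{-1/2}\theta\|^2\le1$. By independence, $\langle\theta,\Gamma_H^{-1/2}W(s,t)\rangle$ has variance proxy $\bar\sigma^2$, and likewise for $\widetilde W$. Summing over a basis gives the second moment. A union bound over a $\frac12$-net gives the tail. ∎

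**Fact 3 (self-normalized inequality; [APS11, Theorem 1]).** Let $z_t\in\mathbb R^d$ be predictable. Let $\epsilon_t\in\mathbb R$ be adapted and conditionally sub-Gaussian with variance proxy $\sigma^2$. Fix $\Lambda\succ0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $T$, the matrix $V=\sum_{t\le T}z_tz_t^\top$ satisfies
$$\Big\|\sum_{t\le T}\epsilon_tz_t\Big\|_{(V+\Lambda)^{-1}}^2\le\sigma^2\ln\frac{\det(V+\Lambda)}{\det\Lambda}+2\sigma^2\ln\frac1\delta.$$

**Fact 4 (Donsker–Varadhan).** If $X'$ has the law of $X$ and is independent of $Y$, then every bounded measurable $\phi$ satisfies
$$\mathbb E\,\phi(X,Y)\le I(X;Y)+\ln\mathbb E\,e^{\phi(X',Y)}.$$
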